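\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem*{hypothesis}{Hypothesis H}

\newcommand{\FO}{\mathbf{FO}}
\newcommand{\WFOMC}{\mathsf{WFOMC}}
\newcommand{\NEXP}{\mathsf{NEXP}}
\newcommand{\REXP}{\mathsf{REXP}}
\newcommand{\NTIME}{\mathsf{NTIME}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cell}{\mathsf{cell}}
\newcommand{\start}{\mathsf{start}}
\newcommand{\step}{\mathsf{step}}

\title{A Trichotomy for Exact Sampling in the\\ Prefix Classes of First-Order Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

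\begin{document}
\maketitle

\begin{abstract}
Wang, Pu, Wang and Ku\v{z}elka showed that the models of a two-variable sentence can be sampled exactly in time polynomial in the domain size $n$. In Scott normal form, their theorem concerns conjunctions of $\forall\forall$ and $\forall\exists$ sentences. We determine what happens for every other set of quantifier prefixes. If some prefix contains $\forall\forall\forall$, $\forall\exists\forall$ or $\forall\forall\exists$, then a single unweighted, equality-free sentence of the class is as hard to sample as all of first-order logic. This covers the G\"odel class, although its satisfiability problem is decidable. Otherwise, if both $\forall\forall$ and $\forall\exists\exists$ occur, exact sampling is possible in quasi-polynomial time. The bound is $n^{O(\log n)}$ for binary predicates, and it is essentially optimal under an exponential-time hypothesis for unary languages. All remaining classes, including the Ackermann class, can be sampled in polynomial time. In particular, unless $\NEXP=\REXP$, a single prefix is domain-liftable under sampling exactly when it has the form $\exists^*$, $\exists^*\forall\forall$ or $\exists^*\forall\exists^*$.
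\end{abstract}

\section{Introduction}

Fix a function-free first-order sentence $\Gamma$, and give each predicate one nonnegative weight for its true atoms and one for its false atoms. The \emph{weighted first-order model sampling problem} asks, given a domain of size $n$, for a random model of $\Gamma$ drawn with probability proportional to the product of these weights. The sentence is \emph{domain-liftable under sampling} if this can be done in time polynomial in $n$. Uniform generation of labeled combinatorial structures and sampling from Markov logic networks are both instances of the problem.

The known algorithms were obtained one quantifier pattern at a time. Sentences $\forall x\forall y:\psi$ were treated in~\cite{wang22}. Wang, Pu, Wang and Ku\v{z}elka~\cite{wang23} added conjuncts $\forall x\exists y:\varphi$, and so reached the whole two-variable fragment $\FO^2$. They closed with two questions: which more expressive languages can be sampled, and what lower bounds hold for fragments such as $\FO^3$?

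For model \emph{counting}, the pattern of quantifiers is irrelevant. Existential quantifiers can be removed with negative weights, and a prefix class is hard exactly when it has at least three quantifiers~\cite{kl18}. As pointed out in~\cite{wang23}, negative weights are of no use to a sampler. The boundary for sampling may therefore depend on the pattern. We show that it does, and we locate it.

\subsection{Our Contribution}

For a set $\Pi$ of quantifier prefixes, consider all conjunctions of prenex sentences with prefixes in $\Pi$. Equality and predicates of any arity are allowed. Theorem~\ref{th:main} places each such class at one of three levels.

\begin{enumerate}
\item Suppose that some prefix has $\forall\forall\forall$, $\forall\exists\forall$ or $\forall\forall\exists$ as a subsequence. Then the class contains a \emph{sampling-complete} sentence: a polynomial-time sampler for it would give one for every first-order sentence. Even approximate sampling in quasi-polynomial time would imply $\NEXP=\REXP$. The sentence needs no weights, no equality and no predicates of arity above two.
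\item Otherwise, suppose that both $\forall\forall$ and $\forall\exists\exists$ occur. Then there is an exact sampler with expected time $2^{O(\log^a n)}$, where $a$ bounds the arity. For $a=2$ the exponent of the logarithm cannot be lowered, under a hypothesis stated in Section~\ref{sec:middle}.
\item Every other class is liftable under sampling.
\end{enumerate}

Under that hypothesis there are exactly two maximal liftable classes. One is the class of~\cite{wang23} with leading existential quantifiers added. The other is the Ackermann class $\exists^*\forall\exists^*$.

The least expected case is the G\"odel prefix $\forall\forall\exists$ without equality. Its satisfiability problem is decidable, and its finite model property is proved by drawing a model at random~\cite{gs83}. Moreover, an equality-free sentence with a finite model has models of all larger sizes, so no hardness can come from deciding whether a model exists. In our sentences a computation is forced by counting alone: almost all models contain one.

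\subsection{Related Work}

The sampler of~\cite{wang23} was extended to two-variable logic with counting quantifiers, $\mathbf{C}^2$, in~\cite{wang24}. Zou et al.~\cite{zou26} recently reduced the cost per sample to $O(n^2)$ arithmetic operations after polynomial preprocessing. These algorithms rest on exact counting. Our samplers for $\forall\exists^*$ conjuncts never compute the model count.

The lower bound for sampling noted in~\cite{wang24} concerns full first-order logic and comes from deciding whether a model of a given size exists. Beame et al.~\cite{beame15} found an $\FO^3$ sentence with a $\#\mathsf{P}_1$-complete counting problem. Kuusisto and Lutz~\cite{kl18} derived from it the classification of prefixes for counting, which is the closest precedent for this paper. Hardness of exact counting does not transfer to sampling: the prefixes $\exists\forall\forall$ and $\forall\exists\exists$ are hard in their classification and liftable in ours. Jaeger~\cite{jaeger15} proved hardness of approximate inference for quantifier-free, equality-free weighted formulas, with no bound on the number of variables and with weights that grow with the domain. Section~\ref{sec:aaa} builds on his idea of rewarding an existential requirement instead of imposing it.

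We use several other known ideas. The treatment of leading existential quantifiers is the Karp--Luby method for unions~\cite{klm89}. The sampler for the Ackermann class is close to the analysis of Kolaitis and Vardi~\cite{kv90}. Making the desired solutions outnumber all others goes back to Jerrum, Valiant and Vazirani~\cite{jvv86}. Grids were encoded by $\forall\exists\forall$ sentences by Kahr, Moore and Wang~\cite{kmw62}; see also~\cite{bgg97}. The graph in Section~\ref{sec:aae} is a variant of the graph of Feige et al.~\cite{fglss96}.

\section{Preliminaries}

\subsection{Weighted First-Order Model Sampling}

Each sentence comes with a finite vocabulary of predicates of positive arity. There are no constants or function symbols. Each predicate $P$ has fixed nonnegative rational weights $w(P)$ and $\bar w(P)$. The weight $w(\mu)$ of a structure, or of any set of ground literals, is the product of $w(P)$ over its true atoms and $\bar w(P)$ over its false atoms. A predicate with a zero weight can be replaced by a truth constant, so we assume that all weights are positive. We write $\WFOMC(\Gamma,n)$ for the total weight of the models of $\Gamma$ over $\Delta=[n]=\{1,\dots,n\}$.

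A \emph{sampler} for $\Gamma$ receives $n$ in unary, where $\WFOMC(\Gamma,n)>0$, and returns each model $\mu$ with probability $w(\mu)/\WFOMC(\Gamma,n)$. It uses fair random bits, and its running time is measured in expectation. A class of sentences is \emph{liftable} (under sampling) if each of its sentences has a polynomial-time sampler for every choice of weights. We need the following known result.

\begin{theorem}[\cite{kuzelka21,wang23,wang24}]\label{th:known}
For every $\mathbf{C}^2$ sentence $\Gamma$ with unary and binary predicates, $\WFOMC(\Gamma,n)$ is computable in polynomial time, and $\Gamma$ has a polynomial-time sampler.
\end{theorem}

\subsection{Prefix Classes}

A \emph{prefix} is a word over $\{\exists,\forall\}$. A set $\Pi$ of prefixes \emph{contains} a word if that word is a subsequence of a member of $\Pi$. The class $[\Pi]$ consists of the finite conjunctions of prenex sentences whose prefixes $\Pi$ contains. Allowing subsequences is harmless, since dummy quantifiers can always be inserted. A star stands for any number of repetitions. For example, the Scott normal forms of $\FO^2$ lie in $[\forall\forall,\forall\exists]$.

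\subsection{Sampling-Complete Sentences}

A \emph{witness problem} is a sequence of sets $W_n\subseteq\{0,1\}^{p(n)}$, where $p$ is a polynomial and membership in $W_n$ is decidable in time polynomial in $n$.

\begin{definition}[\textbf{Completeness}]
A sentence $\Gamma$ with models of every size is \emph{sampling-complete} if every witness problem has a polynomial-time map $1^n\mapsto1^N$ and a polynomial-time decoder $f(1^n,\cdot)$, from the models of $\Gamma$ over $[N]$ to $W_n\cup\{\bot\}$, with the following property. If $W_n\ne\emptyset$ and $\mu$ is a uniform model, then $f(1^n,\mu)=\bot$ with probability at most $1/4$, and all members of $W_n$ are equally likely.
\end{definition}

Recall that $\REXP$ is exponential time with one-sided error.

\begin{lemma}\label{le:consequences}
Let $\Gamma$ be sampling-complete, with all weights $1$.
\begin{enumerate}
\item[(a)] If $\Gamma$ has a polynomial-time sampler, then all of first-order logic is liftable.
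\item[(b)] If the models of $\Gamma$ can be sampled within total variation distance $1/2$ in quasi-polynomial time, then $\NEXP=\REXP$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given any sentence, scale its weights to integers, which does not change its distribution. Let a witness be a model together with a number in $[w(l)]$ for each of its ground literals $l$. A uniform witness gives a correctly distributed model. To obtain one, sample from $\Gamma$ until the decoder succeeds.

(b) A unary language in $\mathsf{NP}$ has the form $\{1^n:W_n\neq\emptyset\}$. On a positive instance the approximate sampler yields a witness with probability at least $1/4$. This remains at least $1/8$ if we stop the sampler at eight times its time bound. So every such language is decidable in quasi-polynomial time with one-sided error. Padding a $\NEXP$ language and writing its inputs in unary gives the claim.
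\end{proof}

\subsection{Types, Tables and Notations}

The \emph{table} of a nonempty set $X$ of elements consists of the truth values of the ground atoms whose set of arguments is exactly $X$. The table of a singleton is the \emph{1-type} of its element. A structure is determined by its tables, and its weight is the product of theirs. Logarithms have base $2$. Constants in $O(\cdot)$ may depend on the sentence and the weights.

\section{Sampling Algorithms beyond $\FO^2$}\label{sec:upper}

Our algorithms use rejection. A \emph{trial} for $\Gamma$ consists of a number $B\ge\WFOMC(\Gamma,n)$ and, if $B>0$, a procedure that returns each model $\mu$ with probability $w(\mu)/B$ and otherwise fails. The trial has \emph{cost} $t(n)$ if $B\le t(n)\,\WFOMC(\Gamma,n)$ and if computing $B$ and running the procedure take expected time at most $t(n)$. Repeating it until it succeeds gives a sampler with expected time $O(t(n)^2)$. Finitely many values of $n$ can always be handled by enumeration.

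\subsection{An Intuitive Example}

Consider graphs with an independent set of red vertices, in which every vertex lies on a triangle that has a red vertex. The condition is in $[\forall\forall,\forall\exists\exists]$. Under the universal part alone there are typically about $\log n$ red vertices, too few for us to rely on chance to give every other vertex a red neighbor. But once a vertex has a red neighbor, a third vertex for the triangle is almost certainly available among the many non-red ones.

So we enforce exactly that each non-red vertex has a red neighbor, draw the other edges independently, and reject on the rare failure. In general, we treat the rare 1-types by exhaustive search and leave the rest to chance.

\subsection{Removing Leading Existential Quantifiers}

\begin{lemma}\label{le:exists}
Let $\Pi$ be one of $\{\forall\forall,\forall\exists\}$, $\{\forall\exists^*\}$ and $\{\forall\forall,\forall\exists^*\}$. Let $\exists^*\Pi$ be obtained by putting $\exists^*$ in front of each prefix. If all sentences of $[\Pi]$ with arity at most $a$ have trials of polynomial cost, or of cost $2^{O(\log^a n)}$, then the same holds for $[\exists^*\Pi]$.
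\end{lemma}

\begin{proof}
Write the sentence as $\Gamma=\exists v_1\dots\exists v_k:\Phi(\mathbf v)$, and let $n>k$. A \emph{case} is a tuple $\mathbf e\in\Delta^k$ together with a structure $\cK$ on the set $K$ of its entries. There are $O(n^k)$ cases.

Fix a case. Regard each atom with arguments both inside and outside $K$ as an atom over $\Delta\setminus K$ of a new predicate, with smaller arity and the same weights. Split each quantifier of $\Phi$ into its instances in $K$ and a quantifier over $\Delta\setminus K$. The instances of universal quantifiers become further conjuncts, and those of existential quantifiers become disjuncts of the matrix. The result is a sentence of $[\Pi]$, taken from a fixed finite list. Its models over $\Delta\setminus K$ correspond to the models of $\Phi(\mathbf e)$ that extend $\cK$, with weights divided by $w(\cK)$. Let $B'$ be the number in its trial.

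Let $B$ be the sum of $w(\cK)B'$ over all cases. Choose a case with probability $w(\cK)B'/B$ and run its trial. Keep the resulting model $\mu$ only if $\mathbf e$ is the lexicographically first tuple with $\mu\models\Phi(\mathbf e)$. Each model is then returned with probability $w(\mu)/B$. A model belongs to at most $n^k$ cases, so the cost grows only by a polynomial factor.
\end{proof}

\subsection{Partitioning the Domain}

By merging conjuncts, any sentence of $[\forall\forall,\forall\exists^*]$ can be written as
\begin{equation}\label{eq:normal}
\Gamma=\big(\forall x\forall y:\psi(x,y)\big)\land\big(\forall x\exists y_1\dots\exists y_k:\varphi(x,\mathbf y)\big),\qquad k\ge1 .
\end{equation}
Call a structure \emph{coherent} if it satisfies the first conjunct. Draw a coherent structure with prescribed 1-types, with probability proportional to its weight. Then the tables of the sets with at least two elements are independent. Each possible value of a table has probability at least some constant $\gamma>0$.

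Fix a threshold $\theta$. Given the 1-types of all elements, call a 1-type \emph{abundant} if at least $\theta$ elements realize it. Elements of abundant 1-types are \emph{outer}, and the others form the \emph{kernel} $K$. Fix also a coherent structure $\cK$ on $K$ with the given 1-types. A \emph{profile} is a coherent extension of $\cK$ by one new element of an abundant 1-type. In a coherent structure extending $\cK$, every outer element has a profile.

\begin{definition}[\textbf{Support}]
Let $V$ be a set of profiles. Let $x$ be a kernel element, or a new element with profile $\sigma$. A \emph{support in $V$} for that kernel element, or for $\sigma$, is a coherent extension of $\cK$ that satisfies $\exists\mathbf y:\varphi(x,\mathbf y)$ and consists of $K\cup\{x\}$ and at most $k$ further elements, whose profiles lie in $V$. The set $V$ is \emph{closed} if each of its members has a support in $V$.
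\end{definition}

A union of closed sets is closed, so there is a largest closed set $V^*$. It is found by starting from all profiles and repeatedly deleting those without a support.

Call a coherent structure \emph{admissible} if, with respect to its own 1-types and kernel, every outer element has its profile in $V^*$ and every kernel element has a support in $V^*$. Every model of $\Gamma$ is admissible, because its induced substructures provide supports in the set of profiles it realizes. The next lemma gives a converse.

\begin{lemma}\label{le:admissible}
There is a constant $C$ such that the following holds for $n\ge2$ and $\theta=\lceil C\log n\rceil$. Draw an admissible structure with prescribed 1-types and prescribed $\cK$, with probability proportional to its weight. It satisfies $\Gamma$ with probability at least $3/4$.
\end{lemma}

\begin{proof}
The profiles of the outer elements are independent, each conditioned to lie in $V^*$. The tables of sets with at least two outer elements are independent of each other and of the profiles.

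Fix an element $x$, and condition on its profile if it is outer. Take a support in $V^*$ for $x$, with witness tuple $\mathbf y$. Let $K_0$ be the set of kernel elements among $x,\mathbf y$, and let $Y$ be the set of entries of $\mathbf y$ outside $K\cup\{x\}$. If $Y$ is empty, then $x$ certainly has witnesses.

Otherwise, let $y\in Y$ have profile $\sigma_y\in V^*$. Take a support in $V^*$ for $\sigma_y$, and let $K_y$ be the set of kernel elements in its witness tuple. We claim that every profile $\sigma$ that agrees with $\sigma_y$ on $K_0\cup K_y$ and the new element lies in $V^*$. Indeed, replace the profile of the distinguished element in that support by $\sigma$. The structure stays coherent, since $\sigma$ is coherent and has the same 1-type. The atoms on which $\varphi$ is evaluated do not change. So $V^*\cup\{\sigma\}$ is closed, and $\sigma\in V^*$.

This agreement prescribes at most $2^{2k+1}$ tables. An outer element with the 1-type of $y$ therefore has such a profile with probability at least $\gamma^{2^{2k+1}}$. By the claim, conditioning on $V^*$ can only increase this probability.

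Now map $Y$ injectively to outer elements other than $x$, preserving 1-types. Consider the event that the images have such profiles, and that the remaining tables within $K_0$, $x$ and the images are as in the support. It has probability at least $\eta=\gamma^{(k+1)2^{2k+1}}$, and it gives $x$ its witnesses. There are $\lfloor(\theta-1)/k\rfloor$ such maps with disjoint images, and their events are independent. Hence $x$ lacks witnesses with probability at most $(1-\eta)^{\lfloor(\theta-1)/k\rfloor}$, which is at most $1/(4n)$ for large $C$. A union bound completes the proof.
\end{proof}

\subsection{The Sampling Algorithm}

\begin{algorithm}[!htb]
\caption{A trial for the sentence \eqref{eq:normal}}\label{alg:trial}
\begin{algorithmic}[1]
\For{each vector $\mathbf n$ of 1-type cardinalities, with one fixed assignment realizing it}
  \For{each coherent structure $\cK$ on its kernel with these 1-types}
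    \State Compute $V^*$ and the total weight $B_{\mathbf n,\cK}$ of the admissible extensions
  \EndFor
\EndFor
\State Choose $(\mathbf n,\cK)$ with probability proportional to $\binom{n}{\mathbf n}B_{\mathbf n,\cK}$
\State Draw the profiles of the outer elements from $V^*$, and then the remaining tables
\State Relabel the domain by a uniformly random permutation
\State \Return the structure if it satisfies $\Gamma$, and fail otherwise
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:quasi}
Every sentence of $[\exists^*\forall\forall,\exists^*\forall\exists^*]$ with arity at most $a$, where $a\ge2$, has a sampler with expected time $2^{O(\log^a n)}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{le:exists} it suffices to analyze Algorithm~\ref{alg:trial}. There are polynomially many vectors $\mathbf n$. Since $|K|=O(\log n)$, there are $2^{O(\log^a n)}$ structures on at most $|K|+k+1$ elements. Within this time we can list all kernel structures, profiles and supports, and compute $V^*$.

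The weight $B_{\mathbf n,\cK}$ is zero if some kernel element has no support in $V^*$. Otherwise it is the product of $w(\cK)$, one sum over profiles for each outer element, and one sum over possible tables for each set of size at most $a$ with at least two outer elements. Here the weight of a profile is that of the literals involving its new element. Line~7 draws the factors of this product independently.

So the algorithm draws an admissible structure with probability proportional to its weight. It is a trial with $B=\sum\binom n{\mathbf n}B_{\mathbf n,\cK}$, and Lemma~\ref{le:admissible} gives $B\le\frac43\WFOMC(\Gamma,n)$.
\end{proof}

\begin{theorem}\label{th:poly}
The classes $[\exists^*\forall\exists^*]$ and $[\exists^*\forall\forall,\exists^*\forall\exists]$ are liftable under sampling.
\end{theorem}

\begin{proof}
By Lemma~\ref{le:exists} we may drop the leading existential quantifiers.

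For the first class, $\psi$ is trivial in \eqref{eq:normal}. Let $V_0$ be the largest closed set when the kernel is empty and all 1-types count as profiles. It does not depend on $n$, and every model realizes only 1-types from $V_0$. Let $B$ be the total weight of the structures with this property. If $B>0$, draw one of them, table by table, and keep it if it is a model. With probability $1-o(1)$ every 1-type in $V_0$ is abundant. In that case the kernel is empty, $V^*=V_0$, and all structures with these 1-types are admissible. By Lemma~\ref{le:admissible}, $B\le2\,\WFOMC(\Gamma,n)$ for large $n$.

For the second class, atoms with three or more distinct arguments are unconstrained and can be drawn independently. The other atoms can be renamed as unary and binary atoms. The new binary predicates are made false on the diagonal, which multiplies all weights by a known factor. Equality is replaced by a predicate $E$ with $\forall x:E(x,x)$ and $\forall x\exists_{=1}y:E(x,y)$. Theorem~\ref{th:known} now gives a trial with $B=\WFOMC(\Gamma,n)$.
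\end{proof}

\section{Three Sampling-Complete Prefixes}\label{sec:complete}

In this section all weights are $1$. The three sentences we construct are equality-free and have only unary and binary predicates.

\subsection{A Family of Strings That Serves All Witness Problems}

Our sentences will control the size of the computation they contain only roughly, so they cannot select one instance of a witness problem. We let them solve all small instances at once.

Let $j=\langle e,n,p,t\rangle$ be a standard polynomial coding of quadruples, with $j\ge e,n,p,t$. Let $W^*_j$ consist of the strings in $\{0,1\}^j$ whose first $p$ bits are accepted, together with $1^n$, by the $e$th Turing machine within $t$ steps. Put
\[
\cB_j=\{vv' : |v|=j,\ |v'|=2j,\text{ and } v\in W_j^*\text{ or }v'=0^{2j}\}.
\]
This set is never empty. If $W^*_j\neq\emptyset$ and $vv'$ is uniform in $\cB_j$, then $v\notin W_j^*$ with probability at most $2^{-j}$, and all members of $W^*_j$ are equally likely.

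Cut an infinite bit string into blocks of lengths $3,6,9,\dots$. Fix a deterministic machine with one one-way infinite tape that runs on this string and tests, in its $j$th stage, whether the $j$th block lies in $\cB_j$. By clocking the stages, we arrange that stage $j$ ends with the head on the first square at a time $t_j$ that does not depend on the string. The time $t_j$ is polynomial in $j$ and at least the total length of the first $j$ blocks. The machine is in a special \emph{alarm} state at time $t_j$ if test $j$ failed, and it enters this state at no other time.

Let $\cL_m$ be the set of $u\in\{0,1\}^m$ whose $j$th block lies in $\cB_j$ whenever $t_j<m$. It is nonempty, being a product of the sets $\cB_j$ with $t_j<m$ and of unconstrained bits. The next lemma is a routine simulation, proved in Appendix~\ref{app:array}.

\begin{lemma}\label{le:array}
There are a finite set $Q$, a symbol $\#\in Q$ and a partial function $\delta:Q^2\times\{0,1\}\to Q$ such that $u\in\{0,1\}^m$ lies in $\cL_m$ iff the recursion
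\[
a(0,j)=a(i,0)=\#,\qquad a(i,j)=\delta\big(a(i-1,j),a(i,j-1),u_j\big)
\]
is defined for all $i,j\in[m]$.
\end{lemma}

\begin{definition}
A sentence with models of every size \emph{carries} $\cL$ if there are an integer $D\ge2$, a constant $\varepsilon>0$ and a polynomial-time map from its models to $\bigcup_m\cL_m\cup\{\bot\}$ with the following property. For a uniform model over $[N]$, where $N$ runs through the powers of $D$, strings in the same $\cL_m$ are equally likely, and the result is a string of length at least $N^\varepsilon$ with probability $1-o(1)$.
\end{definition}

\begin{lemma}\label{le:carry}
A sentence that carries $\cL$ is sampling-complete.
\end{lemma}

\begin{proof}
Let machine $e$ decide membership in $W_n$ within a polynomial time $t(n)\ge3$, and put $j=\langle e,n,p(n),t(n)\rangle$. Take a polynomially bounded power $N$ of $D$ so large that a string of length above $t_j$ is obtained with probability at least $7/8$. Given such a length, the $j$th block $vv'$ is uniform in $\cB_j$. If $v\in W_j^*$, return its first $p(n)$ bits. In all other cases return $\bot$. All members of $W_n$ are equally likely, and if $W_n\ne\emptyset$ the probability of $\bot$ is at most $1/8+2^{-j}\le1/4$.
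\end{proof}

The next two sentences store the array of Lemma~\ref{le:array} on pairs of elements. A unary predicate $U$ holds the input. Three $Q$-valued functions $T,T_1,T_2$ on pairs hold an entry and its two predecessors. Each function is coded by $|Q|$ binary predicates, so the following are quantifier-free formulas without equality:
\begin{align*}
\cell(x,z)&:\quad T,T_1,T_2\text{ have unique values at }(x,z),\text{ and }T(x,z)=\delta\big(T_1(x,z),T_2(x,z),U(z)\big),\\
\start(x,z)&:\quad T_1(x,z)=\#\ \land\ T_2(z,x)=\#,\\
\step(y,x,z)&:\quad T_1(x,z)=T(y,z)\ \land\ T_2(z,x)=T(z,y).
\end{align*}
The formula $\cell$ is false where $\delta$ is undefined. We also use a unary predicate $I$ for initial elements and a binary predicate $\preceq$. We write $x\prec z$ for $\neg(z\preceq x)$, and $x\sim z$ for $x\preceq z\land z\preceq x$.

\subsection{The Prefix $\forall\exists\forall$}

Let $\Gamma_{\forall\exists\forall}$ be $\forall x\exists y\forall z$ applied to the conjunction of
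\begin{align*}
&\cell(x,z)\ \land\ (x\preceq z\lor z\preceq x)\ \land\ \big(x\sim z\Rightarrow(U(x)\Leftrightarrow U(z))\big),\\
&I(x)\Rightarrow \big(x\preceq z\ \land\ (z\preceq x\Leftrightarrow I(z))\ \land\ \start(x,z)\big),\\
&\neg I(x)\Rightarrow\big((z\preceq y\Leftrightarrow z\prec x)\ \land\ \step(y,x,z)\big).
\end{align*}

\begin{lemma}\label{le:aea}
The sentence $\Gamma_{\forall\exists\forall}$ carries $\cL$.
\end{lemma}

\begin{proof}
In a model over $[N]$, choose a witness $f(x)$ for each $x\notin I$. By totality, the set $\{z:z\preceq f(x)\}=\{z:z\prec x\}$ is a proper subset of $\{z:z\preceq x\}$. So iterating $f$ from $x$ reaches $I$, say after $\rho(x)-1$ steps. The map $\rho$ is onto some $[m]$.

We claim that $x\preceq z$ iff $\rho(x)\le\rho(z)$. If $x$ or $z$ is in $I$, this is the second axiom. Otherwise the third axiom gives
\[
x\preceq z\iff\neg(z\preceq f(x))\iff f(x)\prec z\iff f(x)\preceq f(z),
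\]
and the claim follows by induction. Hence $U(x)=u_{\rho(x)}$ for a string $u\in\{0,1\}^m$. Induction on $\rho(x)+\rho(z)$ gives $T(x,z)=a(\rho(x),\rho(z))$ and determines $T_1$ and $T_2$. In particular $u\in\cL_m$.

Conversely, every surjection $\rho:[N]\to[m]$ and every $u\in\cL_m$ define a model in this way, and different pairs define different models. Map each model to its string $u$. Strings of equal length are then equally likely. There are at least $N!\ge(N/e)^N$ models, and at most $N(N/4)^N2^{N/4}$ of them have $m<N/4$. The ratio tends to $0$ because $2^{1/4}e<4$.
\end{proof}

\subsection{The Prefix $\forall\forall\forall$}\label{sec:aaa}

A universal sentence can say that a successor pair is correct, but it cannot say that one is present. We place the array on a \emph{core} of about $\sqrt N$ elements. Each successor pair that is present gives every element outside the core one more option, and this outweighs the freedom gained by omitting the pair.

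Let $h=\lceil2+2\log|Q|\rceil$ and $c=100h$. A unary predicate marks the core. We add a unary predicate $G$ and binary predicates $S,X,F_1,\dots,F_c$. The sentence $\Gamma_{\forall\forall\forall}$ states the following, with three universal quantifiers.
\begin{enumerate}
\item[(i)] The predicates $\preceq,I,U,S$ and those of $T,T_1,T_2$ are false unless all their arguments are in the core. On the core, $\preceq$ is a total preorder, these predicates are invariant under $\sim$ in each argument, and $\cell(x,z)$ holds.
\item[(ii)] For $x,y,z$ in the core,
\[
I(x)\Rightarrow \big(x\preceq z\land\start(x,z)\big),\qquad
S(y,x)\Rightarrow \big(y\prec x\land\neg(y\prec z\land z\prec x)\land\step(y,x,z)\big).
\]
\item[(iii)] The atoms $G(z)$ and $X(z,x)$ can hold only for $z$ outside the core and $x$ inside it, and $X$ is invariant under $\sim$ in its second argument. For $x,y$ in the core,
\[
\big(X(z,x)\land y\prec x\land\neg X(z,y)\big)\Rightarrow S(y,x),\qquad \big(G(z)\land X(z,x)\big)\Rightarrow I(x).
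\]
\item[(iv)] Each $F_i$ is false on pairs of core elements.
\end{enumerate}
The structure with no true atom is a model of any size.

\begin{lemma}\label{le:aaa}
The sentence $\Gamma_{\forall\forall\forall}$ carries $\cL$, with $D=2$.
\end{lemma}

\begin{proof}
Suppose that the core has $k$ elements, forming $m$ classes of $\sim$, numbered in increasing order. Say that link $1$ is present if $I$ holds on class $1$, and that link $i\ge2$ is present if $S$ holds from class $i-1$ to class $i$. By (ii), $I$ and $S$ hold nowhere else. Let $d$ be the number of missing links. We count the models with a given core and given ordered classes.

If $d=0$ and $m\ge1$, the structures on the core correspond to the strings $u\in\cL_m$. In general, such a structure is determined by the missing links, by $u$, and by the values $T_1(i,\cdot)$ and $T_2(\cdot,i)$ for the missing links $i$. So there are at most $m^d2^m|Q|^{2dm}\le2^{hdm}$ of them for each $d\ge1$, and at most $4^m|Q|^{2m^2}\le2^{hm^2}$ in all.

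An element $z$ outside the core selects a set of classes through $X$. If $G(z)$ is false, the allowed sets are $\emptyset,[1],\dots,[m]$ and the sets $[i]\setminus\{i-1\}$ for the present links $i\ge2$. If $G(z)$ is true, they are $\emptyset$ and, when link $1$ is present, $\{1\}$. So $z$ has exactly $2m+2-d$ options. Finally, the $F_i$ contribute a factor $2^{c(N^2-k^2)}$.

Map a model to $u$ if $d=0$ and $m\ge1$, and to $\bot$ otherwise. By the count above, strings in the same $\cL_m$ are equally likely.

Let $Z(k,m)$ be the number of models with given $k$ and $m$, divided by $2^{cN^2}$. Since $m\le k$ and $N^k2^{-k^2}\le2^{\log^2N}$,
\[
Z(k,m)\le N^km^k\,2^{hm^2-ck^2}(2m+2)^{N-k}\le2^{\log^2N-ck^2/2}(2m+2)^N .
\]
Put $\kappa=\sqrt{N/c}$ and $k_0=\lfloor\kappa\rfloor$. For large $N$,
\[
Z(k_0,k_0)\ge(N-k_0)^{k_0}\,2^{-N}(2k_0+2)^{N-k_0}\ge2^{-N}(2\kappa)^N .
\]
The probability of $(k,m)$ is therefore at most $2^{N+o(N)-ck^2/2}\big((m+1)/\kappa\big)^N$. This is at most $2^{-N+o(N)}$ if $m+1\le\kappa/4$. The same bound holds if $k=t\kappa$ with $t\ge4$, because then $1-t^2/2+\log(t+1)\le-1$. So with probability $1-o(1)$ we have $\kappa/4-1<m\le k<4\kappa$.

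Fix a core and ordered classes in this range. For large $N$ we have $N-k\ge c\kappa^2/2$ and $2m+2\le10\kappa$. The number of models with $d\ge1$ missing links, divided by the number with none, is at most
\[
2^{hdm}\Big(1-\frac d{2m+2}\Big)^{N-k}\le\exp\Big(4hd\kappa-\frac{cd\kappa}{20}\Big)=e^{-hd\kappa}.
\]
The sum over $d\ge1$ tends to $0$. Hence we obtain a string of length $\Theta(\sqrt N)$ with probability $1-o(1)$.
\end{proof}

\subsection{The G\"odel Prefix $\forall\forall\exists$}\label{sec:aae}

We simulate $\Gamma_{\forall\forall\forall}=\forall x_1\forall x_2\forall x_3:\psi$. One existential quantifier can express that two \emph{sets} differ, so the simulated domain will be the power set of a small set. We first restate the models of $\Gamma_{\forall\forall\forall}$ so that each pair of objects needs at most one such test.

Let $\cA$ be the set of all atoms in the variables $x_1,x_2,x_3$. A \emph{species} is either an assignment $\alpha:\cA\to\{0,1\}$ that satisfies $\psi$, or a pair $(A,b)\in\cA\times\{0,1\}$. Number the species $1,\dots,g$. For a nonempty set $\Omega$, let $\mathcal G_\Omega$ be the graph whose vertices are the pairs of a species and a triple $\boldsymbol\omega\in\Omega^3$. Its edges join
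\begin{itemize}
\item $(\alpha,\boldsymbol\omega)$ and $(\alpha',\boldsymbol\omega)$, if $\alpha\ne\alpha'$;
\item $(\alpha,\boldsymbol\omega)$ and $((A,b),\boldsymbol\omega)$, if $\alpha(A)\ne b$;
\item $((A,0),\boldsymbol\omega)$ and $((A',1),\boldsymbol\omega')$, if $A(\boldsymbol\omega)$ and $A'(\boldsymbol\omega')$ are the same ground atom.
\end{itemize}
No edge lies within a species. Between two species, either there are no edges, or adjacency is a fixed conjunction of equations $\omega_p=\omega'_q$.

\begin{lemma}\label{le:graph}
The largest independent sets of $\mathcal G_\Omega$ have size $M=(1+|\cA|)|\Omega|^3$. They correspond bijectively to the models of $\Gamma_{\forall\forall\forall}$ over $\Omega$.
\end{lemma}

\begin{proof}
For each $\boldsymbol\omega$, the vertices $(\alpha,\boldsymbol\omega)$ form a clique, and so do the two vertices $((A,b),\boldsymbol\omega)$ for each $A$. These $M$ cliques partition the graph. An independent set that meets them all gives each ground atom exactly one value, by the third kind of edge. By the second kind, the assignment chosen at $\boldsymbol\omega$ is the one these values induce, so $\psi(\boldsymbol\omega)$ holds. Conversely, each model gives exactly one such set, and a model exists.
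\end{proof}

Let $d=\max(7,1+\lceil\log g\rceil)$ and $D=2^d$. In the sentence $\Gamma_{\forall\forall\exists}$, a unary predicate marks a set $J$ of \emph{coordinates}. The other elements are \emph{particles}. Each particle has exactly one species, coded by unary predicates that are false on $J$. Binary predicates $X_1,X_2,X_3,Y_1,\dots,Y_d$ can hold only from a particle to a coordinate, so each of them assigns to a particle a subset of $J$.

With $\Omega=2^J$, the species of a particle and its sets $X_1,X_2,X_3$ name a vertex of $\mathcal G_\Omega$. Its sets $Y_1,\dots,Y_d$ form its \emph{tag}. Binary predicates $E_1,E_2,F_1,\dots,F_{d+2}$ can hold only between particles. For particles $x,y$ of species $i,j$, possibly equal, the sentence requires the following.
\begin{itemize}
\item If $i<j$, then $E_1(x,y)$ and $E_2(x,y)$ are false, and $x,y$ name non-adjacent vertices.
\item If $i=j$, then $E_2(x,y)$ is false, and $E_1(x,y)$ implies that the tags of $x$ and $y$ differ.
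\item If $i>j$, then $E_1(x,y)\lor E_2(x,y)$ implies that the tags of $x$ and $y$ differ.
\end{itemize}
The cases are exclusive, and each needs at most one witness, namely a coordinate at which one of several equations between sets fails. So all of this is a single equality-free $\forall\forall\exists$ sentence. Making every element a coordinate gives a model of any size.

The tags and the $F_i$ serve to fix $|J|$. With too few coordinates, tags collide often and the $E_i$ lose their freedom. With too many, there are fewer pairs of particles on which the $E_i$ and $F_i$ can vary.

\begin{lemma}\label{le:size}
In a uniform model of $\Gamma_{\forall\forall\exists}$ of size $N=D^r$, we have $|J|=r$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Let $Z_s$ count the models with $s$ coordinates and $m=N-s$ particles. The particles must name an $m$-tuple of vertices whose set of entries is independent. Let $H_s$ be the number of such tuples. Each species is an independent set of $8^s$ vertices, so $8^{sm}\le H_s\le g^m8^{sm}$.

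On an unordered pair of distinct particles, the $E_i$ have four possible values if the tags differ and one otherwise. On the diagonal they have one. Let $R$ be the number of ordered pairs of particles with equal tags, the diagonal included. With the expectation taken over independent uniform tags,
\[
Z_s=\binom Ns\,H_s\,2^{(d+2)m^2}\,D^{sm}\ \mathbb E\big[2^{m^2-R}\big].
\]
There are $D^s$ tags, so $R\ge m^2/D^s$ by the Cauchy--Schwarz inequality, and $\mathbb E[R]\le m+m^2/D^s$. By Jensen's inequality, $\log\mathbb E[2^{-R}]$ lies between $-m-m^2/D^s$ and $-m^2/D^s$. Using $m^2+sm=(N-s)N$ and $1+\log g\le d$, we get
\[
\log Z_s=(d+3)(N-s)N-\frac{m^2}{D^s}+\epsilon_s,\qquad -N\le\epsilon_s\le dN .
\]
Since $(N-r)^2/D^r\le N$, it follows that
\[
\frac1N\log\frac{Z_s}{Z_r}\le(d+3)(r-s)-\frac{m^2}{ND^s}+d+2 .
\]
For $s>r$ the right side is at most $-1$. Let $s=r-t$ with $t\ge1$. For large $r$ we have $m^2\ge N^2/2$, and so $m^2/(ND^s)\ge D^t/2\ge2(d+3)t$. The right side is again at most $-1$. Hence $|J|\ne r$ has probability at most $N2^{-N}$.
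\end{proof}

\begin{lemma}\label{le:aae}
The sentence $\Gamma_{\forall\forall\exists}$ carries $\cL$.
\end{lemma}

\begin{proof}
Let $N=D^r$ and condition on a set $J$ of size $r$. The $m=N-r$ particles name a uniform tuple among those whose set of entries is independent. There are at least $M^m$ such tuples, where $M\le g8^r$. At most $2^{g8^r}(M-1)^m$ of them have fewer than $M$ distinct entries. So the set of entries fails to be a largest independent set with probability at most
\[
\exp\Big(g8^r-\frac m{g8^r}\Big),
\]
which tends to $0$ because $m\ge128^r/2$. Each largest independent set is the set of entries of the same number of tuples.

By Lemmas~\ref{le:graph} and~\ref{le:size}, with probability $1-o(1)$ we can read off a model of $\Gamma_{\forall\forall\forall}$ of size $2^r=N^{1/d}$, and this model is then exactly uniform. Apply the map of Lemma~\ref{le:aaa} to it. In all other cases return $\bot$.
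\end{proof}

\begin{theorem}\label{th:complete}
For each of the prefixes $\forall\exists\forall$, $\forall\forall\forall$ and $\forall\forall\exists$ there is a sampling-complete prenex sentence with that prefix, without equality and with only unary and binary predicates.
\end{theorem}

\begin{proof}
Combine Lemma~\ref{le:carry} with Lemmas~\ref{le:aea}, \ref{le:aaa} and~\ref{le:aae}.
\end{proof}

\begin{remark}
The guarded fragment also has a sampling-complete sentence, namely
$\forall x_1\dots\forall x_6:P(x_1,\dots,x_6)\Rightarrow\psi(x_1,x_2,x_3)$ with a new predicate $P$. A model of $\Gamma_{\forall\forall\forall}$ has $2^{N^6}$ expansions satisfying it, and each of the $2^{O(N^2)}$ other structures has at most $2^{N^6-N^3}$. So this sentence carries $\cL$.
\end{remark}

\section{A Lower Bound for the Intermediate Classes}\label{sec:middle}

Algorithm~\ref{alg:trial} searches through all structures on $O(\log n)$ elements. We now show that a sampler for $[\forall\forall,\forall\exists\exists]$ must be able to solve such search problems. To turn this into a lower bound, we assume that exhaustive search cannot be improved by much on unary inputs.

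\begin{hypothesis}
For every integer $r\ge2$, some unary language in $\NTIME(k^r)$ cannot be decided with one-sided error in time $2^{O(k^{r-1})}$.
\end{hypothesis}

This is an analogue of the exponential-time hypothesis~\cite{ip01}. It implies $\NEXP\ne\REXP$ and is less standard than that assumption. Sections~\ref{sec:upper} and~\ref{sec:complete} do not depend on it.

Fix $d\ge4$, put $r=2d-3$, and let $A$ be a unary language in $\NTIME(k^r)$. The following encoding is proved in Appendix~\ref{app:spectrum}.

\begin{lemma}\label{le:spectrum}
There is a sentence $\Psi\in[\forall^*,\forall\exists]$, with equality and with unary and binary predicates, such that the size of every finite model is a $d$th power. For $k\ge2$, it has a model of size $k^d$ iff $1^k\in A$, and it has at most $2^{O(k^r\log k)}$ models over $[k^d]$.
\end{lemma}

\begin{lemma}\label{le:scale}
There are a constant $c$ and an equality-free sentence $\Gamma\in[\forall\forall,\forall\exists\exists]$, with unary and binary predicates and with models of every size, such that the following holds. If $1^k\in A$ and $N=2^{2ck^d}$, then with probability $1-o(1)$ a uniform model of $\Gamma$ over $[N]$ yields, in polynomial time, a model of $\Psi$ of size $k^d$.
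\end{lemma}

\begin{proof}
Replace equality in $\Psi$ by a predicate $\approx$, and add binary predicates $H_1,\dots,H_c$. Add axioms saying that $\approx$ is an equivalence under which every predicate is invariant. Write the result as $\Psi_\forall\land\Psi_\exists$, where $\Psi_\exists\in[\forall\exists]$ and $\Psi_\forall$ is the universal closure of a set $\cC$ of clauses in variables $y_1,\dots,y_p$. The number $p$ does not depend on $c$. Let $h$ be the number of predicates other than the $H_i$, and take $c=\max(2h,4p)$.

In $\Gamma$, a unary predicate marks a \emph{core}, and we require the following.
\begin{enumerate}
\item[(i)] The predicates above are false unless all their arguments are in the core, and the core satisfies $\Psi_\exists$. New binary predicates $F_1,\dots,F_{2c}$ are false on pairs of core elements.
\item[(ii)] Every element selects exactly one clause of $\cC$, through unary predicates. For new binary predicates $X_1,\dots,X_p$, let $X_i(x)$ be the set of core elements $y$ with $X_i(x,y)$. A unary predicate $Z_i(x)$ holds iff $X_i(x)\ne\emptyset$.
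\item[(iii)] If $x$ is outside the core and all $Z_i(x)$ hold, then some literal of the clause selected by $x$ is true for some values $y_i\in X_i(x)$ of the variables in that literal.
\end{enumerate}
Items (i) and (ii) lie in $[\forall\forall,\forall\exists]$. A literal has at most two variables, so (iii) is a $\forall\exists\exists$ sentence. An empty core gives a model of any size.

Suppose that the core has $s$ elements. If it satisfies $\Psi_\forall$, then (iii) always holds. Otherwise $x$ violates (iii) when it selects a violated clause and the singletons of a violating tuple, which is at least a fraction $2^{-ps}/|\cC|$ of its choices. So, up to a factor depending only on $N$, a core with a given structure satisfying $\Psi_\exists$ contributes $2^{-2cs^2}\lambda^{N-s}$ models. Here $\lambda=1$ if $\Psi_\forall$ holds, and $\lambda\le1-2^{-ps}/|\cC|$ otherwise.

Put $s_0=k^d$. Call a model \emph{good} if its core satisfies $\Psi_\forall$ and has $s_0$ classes of $\approx$. The quotient of its core is then the required model of $\Psi$. Counting the choices of the $H_i$, the good models contribute at least
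\[
\binom N{s_0}2^{cs_0^2}2^{-2cs_0^2}\ge2^{cs_0^2-s_0\log s_0}.
\]
The other models fall into three groups, and each is negligible in comparison.

First, each size $s\ge4s_0$ contributes at most $N^s2^{(h-c)s^2}\le2^{2cs_0s-cs^2/2}\le1$. The total is at most $N$.

Second, the cores with $s<4s_0$ that violate $\Psi_\forall$ contribute at most $2^{O(s_0^2)}\exp\big(-(N-4s_0)2^{-4ps_0}/|\cC|\big)$. This tends to $0$, since $N\ge2^{8ps_0}$.

Third, consider cores with $s<4s_0$ that satisfy $\Psi_\forall$ and have $m\ne s_0$ classes. Then $m$ is a $d$th power, possibly $0$, so $|m-s_0|\ge k^{d-1}$. By Lemma~\ref{le:spectrum}, each of the $O(s_0^2)$ pairs $(s,m)$ contributes at most $2^{c(2s_0s-2s^2+m^2)+O(k^r\log k)}$. Since $m\le s$,
\[
2s_0s-2s^2+m^2\le s_0^2-(s-s_0)^2-(s-m)^2\le s_0^2-\tfrac12(m-s_0)^2\le s_0^2-\tfrac12k^{r+1}.
\]
The term $k^{r+1}$ dominates both $k^r\log k$ and $s_0\log s_0$.
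\end{proof}

\begin{theorem}\label{th:middle}
Assume Hypothesis H. For every $\varepsilon>0$, some equality-free sentence of $[\forall\forall,\forall\exists\exists]$, with unary and binary predicates and all weights $1$, has no sampler with expected time $2^{O(\log^{2-\varepsilon}n)}$.
\end{theorem}

\begin{proof}
We may assume $\varepsilon\le1$. Take $d\ge4/\varepsilon$, and let $A$ be the language given by the hypothesis for $r=2d-3$. Suppose that the sentence of Lemma~\ref{le:scale} has such a sampler. On input $1^k$, run it with $N=2^{2ck^d}$ for four times its time bound, and accept if it yields a model of $\Psi$ of size $k^d$. For large $k$ this decides $A$ with one-sided error in time $2^{O(k^{d(2-\varepsilon)})}$. Since $d(2-\varepsilon)\le r-1$, this is a contradiction.
\end{proof}

To exclude polynomial time alone, the case $r=5$ of the hypothesis suffices.

\section{The Classification}

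\begin{theorem}[\textbf{Trichotomy}]\label{th:main}
Let $\Pi$ be any set of prefixes.
\begin{enumerate}
\item If $\Pi$ contains $\forall\forall\forall$, $\forall\exists\forall$ or $\forall\forall\exists$, then $[\Pi]$ has a sampling-complete sentence. So $[\Pi]$ is liftable iff all of first-order logic is, and it does not admit quasi-polynomial samplers unless $\NEXP=\REXP$.
\item If $\Pi$ contains none of these but contains both $\forall\forall$ and $\forall\exists\exists$, then every sentence of $[\Pi]$ with arity at most $a$, where $a\ge2$, has a sampler with expected time $2^{O(\log^a n)}$. Under Hypothesis H, the bound for $a=2$ cannot be improved to $2^{O(\log^{2-\varepsilon}n)}$ for any $\varepsilon>0$.
\item In all other cases $[\Pi]$ is liftable under sampling.
\end{enumerate}
\end{theorem}

\begin{proof}
The first part is Theorem~\ref{th:complete} with Lemma~\ref{le:consequences}. A prefix that avoids the three subsequences has at most two universal quantifiers, and if it has two, they are adjacent and last. So in the remaining cases $[\Pi]\subseteq[\exists^*\forall\forall,\exists^*\forall\exists^*]$, and the second part follows from Theorems~\ref{th:quasi} and~\ref{th:middle}. If $\Pi$ does not contain $\forall\forall$, then $[\Pi]\subseteq[\exists^*\forall\exists^*]$. If it does not contain $\forall\exists\exists$, then $[\Pi]\subseteq[\exists^*\forall\forall,\exists^*\forall\exists]$. In both cases Theorem~\ref{th:poly} applies.
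\end{proof}

A single prefix never falls under the second case, so the following needs no Hypothesis H.

\begin{corollary}
Assume $\NEXP\ne\REXP$. The prenex sentences with a given prefix are liftable under sampling iff the prefix has the form $\exists^*$, $\exists^*\forall\forall$ or $\exists^*\forall\exists^*$. The same classification holds without equality, without weights, and with only unary and binary predicates.
\end{corollary}

\section{Conclusion and Future Work}

We have classified the conjunctive prefix classes by the complexity of exact sampling. The boundary differs from the one for counting, since prefixes of any length can be liftable. It also differs from the one for satisfiability, since the decidable classes $\forall\forall\forall$ and equality-free $\forall\forall\exists$ are as hard as full first-order logic.

Three questions remain. The first is whether the lower bound for the intermediate classes follows from a more standard assumption than Hypothesis H. The second is how the picture changes when the vocabulary is bounded, for instance to one binary predicate, as in the classical decision problem~\cite{bgg97}. The third is whether approximate counting obeys the same trichotomy. Our algorithms carry over, because a trial succeeds with probability $\WFOMC(\Gamma,n)/B$. Our reductions do not carry over directly, because they read their answer from a sampled model.

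\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{le:array}}\label{app:array}

Run the machine on $u$ followed by zeros. Let $c(t,x)$ be the content of square $x$ at time $t$, including the state if the head is there. Squares $x\le0$ are blank and never visited. Then $c(t+1,x)$ is a fixed function of $c(t,x-1)$, $c(t,x)$ and $c(t,x+1)$. Put $b(i,j)=c(i-1,j-i+1)$, and for $i,j\ge1$ let
\[
a(i,j)=\big(b(i,j-2),\,b(i,j-1),\,b(i,j)\big).
\]
Let $Q$ consist of all triples of square contents and a further symbol $\#$.

The first two components of $a(i,j)$ are the last two of $a(i,j-1)$ if $j>1$, and are blank if $j=1$. The third component is a fixed function of $a(i-1,j)$ if $i>1$. If $i=1$ it is $u_j$, together with the initial state when $j=1$. The cases $i=1$ and $j=1$ are recognized by the symbol $\#$. This defines $\delta$, which we leave undefined whenever the third component would show the alarm state.

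An alarm at the end of stage $\ell$ appears at $c(t_\ell,1)=b(t_\ell+1,t_\ell+1)$. This position lies in $[m]^2$ iff $t_\ell<m$. So the recursion is defined on $[m]^2$ iff $u\in\cL_m$. \qed

\subsection{Proof of Lemma~\ref{le:spectrum}}\label{app:spectrum}

We use a theorem of Grandjean~\cite{grandjean85}. If $r\ge2$ and the unary language $A$ is in $\NTIME(k^r)$, then some universal sentence $\Psi_0$ with equality, whose function and relation symbols have arity at most $r$, has a model of size $k$ iff $1^k\in A$.

We first build $\Psi$ as a universal sentence with constants and unary functions. A unary predicate $P$ marks a set of points. Universal axioms give $P$ a linear order, its extreme elements $\min$ and $\max$, and its cyclic successor function. Unary functions $\pi_1,\dots,\pi_d$ into $P$ are required to be jointly injective. Some constant has all coordinates equal to $\min$. For each $i$, a unary function $\sigma_i$ advances the $i$th coordinate and keeps the others. In a finite model, $(\pi_1,\dots,\pi_d)$ is thus a bijection from the domain to $P^d$.

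We interpret $\Psi_0$ on $P$. For $|P|\ge2$ we may assume that all its symbols are $r$-ary functions: pad shorter argument lists with $\min$, and write a relation as $f(\mathbf x)=\min$. A pair $(a,b)$ of elements has $2d>r$ coordinates. Let $\mathbf x(a,b)$ be the first $r$ of them, and $y(a,b)=\pi_d(b)$ the last. For each $f$, take a binary predicate $G_f$ with the universal axioms
\begin{align*}
&y(a,b)=\min\ \Rightarrow\ G_f(a,b),\\
&\big(G_f(a,b)\land\mathbf x(a,b)=\mathbf x(a',b')\land y(a',b')\le y(a,b)\big)\ \Rightarrow\ G_f(a',b').
\end{align*}
The relations satisfying these axioms correspond bijectively to the functions $f:P^r\to P$, through $G_f(a,b)\Leftrightarrow f(\mathbf x(a,b))\ge y(a,b)$. The equation $f(\mathbf x)=y$ is expressed by the existential formula
\[
\exists a\exists b:\ \mathbf x(a,b)=\mathbf x\land y(a,b)=y\land G_f(a,b)\land\big(y=\max\lor\neg G_f(a,\sigma_d(b))\big).
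\]
Unnest the terms of $\Psi_0$ with new universal variables, so that its function symbols occur only in premises $f(\mathbf x)=y$. Relativize the result to $P$ and substitute the formula above. Since the formula occurs only in premises, the sentence stays universal.

Finally, unnest the constants and unary functions in the same way and replace them by their graphs. Each graph needs a universal axiom for uniqueness and a $\forall\exists$ axiom for existence. This gives $\Psi$. Its finite models have size $|P|^d$, and for $k\ge2$ it has one with $|P|=k$ iff $1^k\in A$. Over $[k^d]$ there are $2^{O(k^d\log k)}$ choices for $P$, the order, the constants and the unary functions, and $k^{k^r}$ choices for each $G_f$. Since $d<r$, the bound on the number of models follows. \qed

\begin{thebibliography}{99}

\bibitem{beame15} P.~Beame, G.~Van den Broeck, E.~Gribkoff and D.~Suciu. Symmetric weighted first-order model counting. In \emph{PODS}, 2015.

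\bibitem{bgg97} E.~B\"orger, E.~Gr\"adel and Y.~Gurevich. \emph{The Classical Decision Problem}. Springer, 1997.

\bibitem{fglss96} U.~Feige, S.~Goldwasser, L.~Lov\'asz, S.~Safra and M.~Szegedy. Interactive proofs and the hardness of approximating cliques. \emph{Journal of the ACM} 43, 1996.

\bibitem{grandjean85} E.~Grandjean. Universal quantifiers and time complexity of random access machines. \emph{Mathematical Systems Theory} 18, 1985.

\bibitem{gs83} Y.~Gurevich and S.~Shelah. Random models and the G\"odel case of the decision problem. \emph{Journal of Symbolic Logic} 48, 1983.

\bibitem{ip01} R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT. \emph{Journal of Computer and System Sciences} 62, 2001.

\bibitem{jaeger15} M.~Jaeger. Lower complexity bounds for lifted inference. \emph{Theory and Practice of Logic Programming} 15, 2015. arXiv:1204.3255.

\bibitem{jvv86} M.~Jerrum, L.~Valiant and V.~Vazirani. Random generation of combinatorial structures from a uniform distribution. \emph{Theoretical Computer Science} 43, 1986.

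\bibitem{kmw62} A.~Kahr, E.~Moore and H.~Wang. Entscheidungsproblem reduced to the $\forall\exists\forall$ case. \emph{Proceedings of the National Academy of Sciences} 48, 1962.

\bibitem{klm89} R.~Karp, M.~Luby and N.~Madras. Monte-Carlo approximation algorithms for enumeration problems. \emph{Journal of Algorithms} 10, 1989.

\bibitem{kv90} P.~Kolaitis and M.~Vardi. 0-1 laws and decision problems for fragments of second-order logic. \emph{Information and Computation} 87, 1990.

\bibitem{kl18} A.~Kuusisto and C.~Lutz. Weighted model counting beyond two-variable logic. In \emph{LICS}, 2018. arXiv:1804.10185.

\bibitem{kuzelka21} O.~Ku\v{z}elka. Weighted first-order model counting in the two-variable fragment with counting quantifiers. \emph{Journal of Artificial Intelligence Research} 70, 2021.

\bibitem{wang22} Y.~Wang, T.~van Bremen, Y.~Wang and O.~Ku\v{z}elka. Domain-lifted sampling for universal two-variable logic and extensions. In \emph{AAAI}, 2022.

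\bibitem{wang23} Y.~Wang, J.~Pu, Y.~Wang and O.~Ku\v{z}elka. On exact sampling in the two-variable fragment of first-order logic. In \emph{LICS}, 2023. arXiv:2302.02730.

\bibitem{wang24} Y.~Wang, J.~Pu, Y.~Wang and O.~Ku\v{z}elka. Lifted algorithms for symmetric weighted first-order model sampling. \emph{Artificial Intelligence}, 2024. arXiv:2308.08828.

\bibitem{zou26} K.~Zou, V.~K\r{u}la, Y.~Wang, Y.~Wang, Y.~Chang and O.~Ku\v{z}elka. Practical lifted sampling for two-variable logic with counting quantifiers. arXiv:2612.16091, 2026.

\end{thebibliography}

\end{document}
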